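\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}

\title{Worst-case residual gaps in deep pipelined Conjugate Gradient methods and the cost of reducing them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Key words.} Conjugate Gradients, Deep pipelines, Latency hiding, Rounding errors, Maximal attainable accuracy, Lower bounds.

\noindent\textbf{AMS subject classifications.} 65F10, 65G50, 65Y05.

\begin{abstract}
A pipelined Conjugate Gradient (CG) method of length $l$ overlaps each global reduction with $l$ matrix-vector products. Its attainable accuracy is limited by the gap between the true and the recursive residual. We study this gap for methods that reproduce CG in exact arithmetic, with $\|b\|=1$, spectrum in $[1/\kappa,1]$, and a normwise model of rounding errors of size $\eps$. For $\kappa\ge16$ and $\eps\kappa^l\le1$, every such method with one product per iteration has a run with gap at least $\eps\kappa^{l+1/2}/(2\cdot48^l)$. For p($l$)-CG with any fixed shifts the exponent rises to $l+1$. Both exponents are attained, the second by the three-term form of p($l$)-CG with shifts $1/\kappa$ and the first by a pipeline built on the search directions. These upper bounds require the computed Ritz values to stay in $[1/\kappa,1]$, and they contain the iteration count and a growth factor that equals one in exact arithmetic.

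We then give a rule for recomputing the auxiliary vectors that changes neither the exact iterates nor the reductions. For any $0<\eta\le1$, small enough $\eps$, and coefficients $\alpha_k\ge1$, $\beta_k>0$, it yields the classic gap bound times $O((\mathrm e/\eta)^{2l})$, a factor independent of $\kappa$. If the computed Ritz values are at least $1/\kappa$, then $j$ iterations at tolerance $\tau$ need only $O((l+\eta\sqrt\kappa)\log(2j/\tau))$ additional products. Convergence of the recursive residual is not analyzed.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Conjugate Gradient method \cite{HS} solves a symmetric positive definite system $Ax=b$ with one matrix-vector product and two dot products per iteration. On large parallel machines the global reductions behind the dot products often take longer than everything else. Pipelined methods let these reductions run in the background. The p-CG method \cite{GV} hides a reduction behind one product, and p($l$)-CG \cite{CCV18} hides it behind $l$ products. The idea of looking several steps ahead goes back to Van Rosendale \cite{VR}.

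In floating point arithmetic the recursive residual $r_j$ drifts away from $b-Ax_j$, and the true residual stagnates at the size of the gap
\[
f_j=b-Ax_j-r_j .
\]
Scale the problem so that $\|b\|=1$ and the spectrum lies in $[1/\kappa,1]$. For classic CG, Greenbaum \cite{Gr} showed that $\|f_j\|=O(j\eps(1+\max_k\|x_k\|))$, which is $O(j\eps\kappa)$ when the iterates are of the size of the solution. Recent rounding error analyses of unpipelined methods include \cite{BCM,Ch}. The gap of p-CG is studied in \cite{CRSTT,CYAGV}, and remedies for pipelines of length one are given in \cite{CC,CV,CYAGV}.

Our starting point is the analysis of deep pipelines by Cools \cite{Co}. It expresses the gap of p($l$)-CG through the inverse of a basis transformation matrix $G_j$, and it proposes a bound on $G_j^{-1}$ in terms of the Ritz values \cite[Lemma 4.3]{Co}. That bound does not hold as stated (Remark~\ref{rem:false}). The same paper removes the amplification by spending a second product in every iteration, and reports that doing so only occasionally was not robust. Cools, Cornelis and Vanroose \cite{CCV19} later replaced the basis recurrence by three-term recurrences and observed the accuracy of classic CG in experiments. Their analysis does not give a bound in terms of $\kappa$ and $l$.

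This paper has two aims.
\begin{enumerate}
\item To find the power of $\kappa$ that a pipeline of length $l$ costs when it reproduces CG with one product per iteration. The gap is of order $\eps\kappa^{l+1}$ for p($l$)-CG with the best fixed shifts, and of order $\eps\kappa^{l+1/2}$ for the best of all such methods (Theorems~\ref{thm:pl}, \ref{thm:cp} and~\ref{thm:lower}). The upper bounds assume that the computed Ritz values lie in $[1/\kappa,1]$. They carry a factor $\sqrt j$, a factor depending on $l$, and a growth factor of the computed vectors. The lower bounds hold in the normwise error model for $\kappa\ge16$ and $\eps\kappa^l\le1$.
\item To remove this power with few additional products and without changing the exact iterates. For a parameter $M\ge1$, about $l(1+\sqrt{\kappa/M})$ additional products per digit of residual reduction bring the amplification down to $\sum_{d\le l}M^d/(d!)^2$ (Theorems~\ref{thm:refresh} and~\ref{thm:count}). The gap bound needs only small $\eps$ and coefficients $\alpha_k\ge1$, $\beta_k>0$. The count needs computed Ritz values of at least $1/\kappa$.
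\end{enumerate}
None of the upper bounds assumes that the computed vectors are orthogonal. As in \cite{Co,Gr}, we bound the gap only. Delayed convergence and breakdown of the scalar computations are outside our scope, and we report no experiments.

Section~\ref{sec:rec} fixes the error model and the recurrences. Section~\ref{sec:prop} derives an exact expression for the gap, and Section~\ref{sec:bounds} contains the upper and lower bounds. Section~\ref{sec:counter} presents the countermeasure, and Section~\ref{sec:concl} concludes.

\section{Pipelined recurrences and their local rounding errors}\label{sec:rec}

\subsection{Conventions}

Throughout, $A$ is symmetric positive definite, $\|A\|\le1$, $\|b\|=1$, $x_0=0$ and $l\ge1$. We fix $\kappa\ge2$ and put $a=1/\kappa$. Each statement says what $a$ is assumed to bound. Unit vectors are numbered $e_0,e_1,\dots$. Vectors and coefficients denote the computed quantities unless exact arithmetic is specified.

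We use the usual normwise model without underflow or overflow. A combination $\sum c_iu_i$ of at most four vectors is computed with an error of norm at most $\eps\sum|c_i|\,\|u_i\|$. A term $cAu$ may occur and contributes $|c|\,\|u\|$ to this sum. If the result is divided by a scalar, so is the error bound. Thus $\eps$ is the unit roundoff times a factor that depends on the order and sparsity of $A$.

\begin{definition}\label{def:pipe}
An \emph{exact pipeline of length $l$} is a deterministic method that accesses $A$ only through products $w_i=\mathrm{fl}(Az_i)$, $i=0,1,\dots$, and has the following properties.
\begin{enumerate}
\item[(i)] The input $z_i$ is a linear combination of $b,w_0,\dots,w_{i-1}$. Its coefficients depend only on $\kappa$, $l$, $i$ and the dot products among $b,w_0,\dots,w_{i-l-1}$.
\item[(ii)] The iterate $x_j$ and the recursive residual $r_j$ are computed from $b,w_0,\dots,w_{j-1}$.
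\item[(iii)] In exact arithmetic $x_j$ and $r_j$ are the CG iterate and its residual.
\end{enumerate}
\end{definition}

Property (i) says that a reduction overlaps with $l$ products, and (ii) allows one product per iteration. The definition puts no limit on storage, on the length of the recurrences, or on adaptive choices of basis.

\subsection{The p($l$)-CG method}

Given real shifts $\sigma_0,\dots,\sigma_{l-1}$, let $P_m(t)=\prod_{i<m}(t-\sigma_i)$. In exact arithmetic p($l$)-CG multiplies $A$ with $z_i=P_i(A)b$ for $i\le l$ and with $z_i=P_l(A)v_{i-l}$ for $i>l$. Here $v_k$ are the Lanczos vectors. This holds for the original algorithm \cite{Co,CCV18} and for its three-term form \cite{CCGV,CCV19}, and both are exact pipelines of length $l$.

The three-term form keeps vectors $v_k^{(m)}\approx P_m(A)v_k$ on levels $m=0,\dots,l$. It starts from $v_0^{(0)}=b$ and $v_0^{(m+1)}=Av_0^{(m)}-\sigma_mv_0^{(m)}$, sets $\delta_{-1}=0$, and computes
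\begin{equation}\label{eq:pl}
\begin{aligned}
v_{k+1}^{(m)}&=\bigl(v_k^{(m+1)}+\sigma_mv_k^{(m)}-\gamma_kv_k^{(m)}-\delta_{k-1}v_{k-1}^{(m)}\bigr)/\delta_k,\qquad m<l,\\
v_{k+1}^{(l)}&=\bigl(Av_k^{(l)}-\gamma_kv_k^{(l)}-\delta_{k-1}v_{k-1}^{(l)}\bigr)/\delta_k .
\end{aligned}
\end{equation}
Our analysis does not depend on how $\gamma_k$ and $\delta_k>0$ are obtained.

\subsection{A pipeline on the search directions}

The second method, which we call the \emph{coupled pipeline}, keeps $r_k^{(m)}\approx P_m(A)r_k$ and $p_k^{(m)}\approx P_m(A)p_k$, where $p_k$ is the CG search direction. It starts from $r_0^{(m)}=p_0^{(m)}=v_0^{(m)}$ and computes
\begin{equation}\label{eq:cp}
\begin{aligned}
r_{k+1}^{(m)}&=r_k^{(m)}-\alpha_kp_k^{(m+1)}-\alpha_k\sigma_mp_k^{(m)},&&m<l,\\
r_{k+1}^{(l)}&=r_k^{(l)}-\alpha_kAp_k^{(l)},\\
p_{k+1}^{(m)}&=r_{k+1}^{(m)}+\beta_{k+1}p_k^{(m)},&&m\le l,\\
x_{k+1}&=x_k+\alpha_kp_k^{(0)} .
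\end{aligned}
\end{equation}
The recursive residual is $r_k=r_k^{(0)}$. We write $\rho_k^{(m)}$, $\xi_k^{(m)}$ and $\chi_k$ for the local errors made in computing $r_{k+1}^{(m)}$, $p_k^{(m)}$ and $x_{k+1}$.

Recurrences for $A^mr_k$ and $A^mp_k$ are due to Van Rosendale \cite{VR}. For $l=1$ and $\sigma_0=0$, \eqref{eq:cp} is the vector part of the method of Chen and Carson \cite{CC} without its recomputation step. Shifts are inserted as in \cite{CV}. Our contribution is the analysis.

The coefficients can be obtained as in $s$-step methods \cite{CG}. Product number $k+l$ is $Ap_k^{(l)}$. When it is finished, start one reduction for the Gram matrix of $Ap_k^{(l)}$ and the vectors $r_k^{(m)},p_k^{(m)}$, $0\le m\le l$. In exact arithmetic these vectors span a space that contains $p_{k+i}$, $Ap_{k+i}$ and $r_{k+i+1}$ for $0\le i\le l$, with coordinates given by the CG recurrences. The Gram matrix therefore yields
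\[
\alpha_{k+l}=\frac{(r_{k+l},r_{k+l})}{(p_{k+l},Ap_{k+l})},\qquad
\beta_{k+l+1}=\frac{(r_{k+l+1},r_{k+l+1})}{(r_{k+l},r_{k+l})} .
\]
These are first needed for $p^{(l)}_{k+l+1}$, the input of product number $k+2l+1$. For $i<l$, the Gram matrix of $r_0^{(0)},\dots,r_0^{(i+1)}$ gives $\alpha_i$ and $\beta_{i+1}$ with the same delay. Hence \eqref{eq:cp} is an exact pipeline of length $l$.

\section{Analyzing the propagation of local rounding errors}\label{sec:prop}

\subsection{Polynomials defined by the computed coefficients}\label{sec:poly}

Fix an iteration $j>l$. Let $T_j$ be the symmetric tridiagonal matrix with diagonal $\gamma_0,\dots,\gamma_{j-1}$ and off-diagonal $\delta_0,\dots,\delta_{j-2}$. For the coupled pipeline we assume $\alpha_k,\beta_k>0$ and define
\begin{equation}\label{eq:T}
\gamma_0=1/\alpha_0,\qquad \gamma_k=1/\alpha_k+\beta_k/\alpha_{k-1},\qquad \delta_k=\sqrt{\beta_{k+1}}/\alpha_k .
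\end{equation}
The eigenvalues $\theta_1,\dots,\theta_j$ of $T_j$ are the \emph{computed Ritz values}. We assume they are positive. For functions on these points put
\[
\langle u,w\rangle=e_0^Tu(T_j)w(T_j)e_0,\qquad \|u\|_T=\langle u,u\rangle^{1/2}.
\]
This is the inner product of a probability measure on the Ritz values. Define $\pi_0=1$ and $\delta_k\pi_{k+1}=(t-\gamma_k)\pi_k-\delta_{k-1}\pi_{k-1}$. Then $\pi_0,\dots,\pi_{j-1}$ are orthonormal and $\pi_j$ vanishes at the Ritz values. Let
\[
R(t)=\prod_{i=1}^j(1-t/\theta_i)=1-tq(t),\qquad y=T_j^{-1}e_0 .
\]
Since $q(\theta_i)=1/\theta_i$, we have $q=\sum_{k<j}y_k\pi_k$ and $R=-\delta_{j-1}y_{j-1}\pi_j$.

For the coupled pipeline also define $\psi_0=\varphi_0=1$ and
\[
\psi_{k+1}=\psi_k-\alpha_kt\varphi_k,\qquad \varphi_{k+1}=\psi_{k+1}+\beta_{k+1}\varphi_k,\qquad
\nu_k=\beta_1\cdots\beta_k,\qquad \mu_k=\nu_k/\alpha_k,
\]
with $\nu_0=1$. By the correspondence between CG and Lanczos \cite[\S6.7]{Sa}, these are the residual and direction polynomials of exact CG for $T_jy=e_0$. Thus $\psi_j=R$ and $q=\sum_{k<j}\alpha_k\varphi_k$. For $i,k<j$ with $i\ne k$,
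\begin{equation}\label{eq:orth}
\langle\psi_i,\psi_k\rangle=\langle t\varphi_i,\varphi_k\rangle=0,\qquad
\langle\psi_k,\psi_k\rangle=\nu_k,\qquad \langle t\varphi_k,\varphi_k\rangle=\mu_k .
\end{equation}
These facts concern scalars only, so they hold however much orthogonality the vectors have lost.

Finally, let $q_0=q$ and $q_{m+1}(t)=(q_m(t)-q_m(\sigma_m))/(t-\sigma_m)$. Then $q_m(t)$ is the divided difference $q[\sigma_0,\dots,\sigma_{m-1},t]$, and
\begin{equation}\label{eq:newton}
q=\sum_{m<l}q_m(\sigma_m)P_m+P_l\,q_l .
\end{equation}

\subsection{An exact expression for the gap}

Let $\Phi_0,\dots,\Phi_l$ be linear maps from polynomials to vectors, with $\Phi_0(1)=b$. One should think of $\Phi_m(u)$ as the computed version of $P_m(A)u(A)b$. For $m<l$ define the defects
\[
\begin{gathered}
E_m(u)=\Phi_m((t-\sigma_m)u)-\Phi_{m+1}(u),\qquad d_m=(A-\sigma_mI)\Phi_m(1)-\Phi_{m+1}(1),\\
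E_l(u)=\Phi_l(tu)-A\Phi_l(u).
\end{gathered}
\]

\begin{lemma}\label{lem:id}
It holds that
\begin{equation}\label{eq:id}
b-A\Phi_0(q)-\Phi_0(R)=E_l(q_l)+\sum_{m<l}\Bigl(E_m(q_m)-(A-\sigma_mI)E_m(q_{m+1})-q_m(\sigma_m)d_m\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $\Gamma_m(u)=\Phi_m(tu)-A\Phi_m(u)$. The left side of \eqref{eq:id} is $\Gamma_0(q_0)$, and $\Gamma_l=E_l$. For $m<l$,
\[
\Gamma_m(q_m)=E_m(q_m)+\Phi_{m+1}(q_m)-(A-\sigma_mI)\Phi_m(q_m).
\]
Since $q_m=q_m(\sigma_m)+(t-\sigma_m)q_{m+1}$, we have
\begin{align*}
\Phi_m(q_m)&=q_m(\sigma_m)\Phi_m(1)+\Phi_{m+1}(q_{m+1})+E_m(q_{m+1}),\\
\Phi_{m+1}(q_m)&=q_m(\sigma_m)\Phi_{m+1}(1)+\Phi_{m+1}((t-\sigma_m)q_{m+1}).
\end{align*}
Substituting shows that $\Gamma_m(q_m)-\Gamma_{m+1}(q_{m+1})$ is the $m$th term of the sum in \eqref{eq:id}. Now add over $m$.
\end{proof}

Because $\deg q_m=j-1-m$, the identity uses $\Phi_m$ only on polynomials of degree at most $j-m$.

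\begin{remark}[Relation to the matrix $G_j$]\label{rem:false}
The matrix $G_j$ of \cite{Co} holds the coordinates of $P_0,\dots,P_{l-1},P_l\pi_0,\dots,P_l\pi_{j-1-l}$ in the basis $\pi_0,\dots,\pi_{j-1}$. In \cite[\S3]{Co} a matrix $\Theta_j$ of local errors contributes $\Theta_jG_j^{-1}y$ to the residual gap. The weighting by $y$ is familiar from inexact Krylov methods \cite{ES}. By \eqref{eq:newton},
\begin{equation}\label{eq:Gy}
\|G_j^{-1}y\|^2=\sum_{m<l}q_m(\sigma_m)^2+\|q_l\|_T^2 .
\end{equation}

It is essential to keep the factor $y$. Lemma 4.3 of \cite{Co} claims that, once the first $l$ rows and columns of $G_j$ are removed, the entries of the inverse are bounded by $1/\min|P_l(\theta)|$ over the eigenvalues $\theta$ of $T_{j-l}$. Its derivation drops the remainder term of the Lanczos relation. Take $l=1$, $\sigma_0=0$, $b=e_0$ and $A$ tridiagonal with diagonal $1/2$ and off-diagonal $1/5$. The claimed bound is below $10$. The submatrix is triangular Toeplitz with symbol $(1+2s)(1+s/2)/5$, so the entries on the $k$th superdiagonal of its inverse have modulus $\frac{10}3(2^{k+1}-2^{-k-1})$.
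\end{remark}

\section{Bounds on the residual gap}\label{sec:bounds}

\subsection{Establishing upper bounds}

In this subsection we assume, for some $0<\varrho\le a$, that
\begin{equation}\label{eq:H}
a\le\theta_i\le1\quad(1\le i\le j),\qquad \varrho\le\sigma_m\le2a-\varrho\quad(0\le m<l).
\end{equation}
Put $K_m=2\mathrm e\,(m+1)\,a\,\varrho^{-m-1}$. Since $\varrho\le1/2$, we have $K_{m+1}\ge2K_m$, and so $\sum_{m\le l}K_m\le2K_l$. If all shifts equal $a$ we may take $\varrho=a$, and then
\[
K_l=2\mathrm e\,(l+1)\,\kappa^l .
\]

\begin{lemma}\label{lem:dd}
Under \eqref{eq:H}, $|q_m(\theta_i)|\le K_m/\theta_i$ for $0\le m\le l$ and all $i$, and $|q_m(\sigma_m)|\le K_{m+1}$ for $0\le m<l$.
\end{lemma}

\begin{proof}
Let $\tilde R$ be the product of any subset of the factors of $R$, and let $\tilde q=(1-\tilde R)/t$. If $|t-a|\le a$, then $|\theta_i-t|\le(\theta_i-a)+a=\theta_i$. Hence $|\tilde R|\le1$ on this complex disc.

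Let $1\le m\le l$ and consider the circle $|t-a|=a-\varrho/(m+1)$. It encloses the shifts. On it we have $|\tilde q(t)|\le2(m+1)/\varrho$ and $|t-\sigma_i|\ge\varrho m/(m+1)$. Hermite's integral formula gives
\[
|\tilde q[\sigma_0,\dots,\sigma_{m-1}]|=\Bigl|\frac1{2\pi\mathrm i}\oint\frac{\tilde q(t)}{P_m(t)}\,dt\Bigr|
\le a\,\frac{2(m+1)}\varrho\,\frac{(1+1/m)^m}{\varrho^m}\le K_m .
\]
The choice $\tilde R=R$ proves the second claim.

For the first claim let $\theta$ be a Ritz value and write $R=(1-t/\theta)\tilde R$. Then $q(t)-q(\theta)=(1-t/\theta)\tilde q(t)$, that is, $q[t,\theta]=-\tilde q(t)/\theta$. Therefore $q_m(\theta)=-\tilde q[\sigma_0,\dots,\sigma_{m-1}]/\theta$ for $m\ge1$. For $m=0$ use $q(\theta)=1/\theta$ and $K_0\ge1$.
\end{proof}

Both theorems below use the following consequence. Suppose that $\|E_m(q_i)\|\le CK_i$ for every such term in \eqref{eq:id}, and that $\|d_m\|\le2\eps\omega$. Since $\|A-\sigma_mI\|\le1$, Lemmas~\ref{lem:id} and~\ref{lem:dd} give
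\begin{equation}\label{eq:master}
\|b-A\Phi_0(q)-\Phi_0(R)\|\le4(C+\eps\omega)K_l .
\end{equation}

For p($l$)-CG we take $x_j=\sum_{k<j}y_kv_k^{(0)}$ and $r_j=-\delta_{j-1}y_{j-1}v_j^{(0)}$. This leaves out the errors made in forming $x_j$ from $T_j$ and the basis. That stage is the same as in the unpipelined Lanczos solver and does not involve $l$.

\begin{theorem}\label{thm:pl}
Assume \eqref{eq:H}. Then $\|G_j^{-1}y\|\le2K_l\|y\|$ and $\|y\|\le\kappa$. Moreover, let the vectors be computed by \eqref{eq:pl}, and let $\omega$ be the maximum of $\|v_k^{(m)}\|$ over $k<j$, $k+m\le j$. Then
\[
\|f_j\|\le20\,\omega\sqrt j\,K_l\,\|y\|\,\eps .
\]
If all shifts equal $a$, then $\|f_j\|\le109\,(l+1)\,\omega\sqrt j\,\kappa^{l+1}\eps$.
\end{theorem}

\begin{proof}
We have $\|y\|=\|1/t\|_T\in[1,\kappa]$, and Lemma~\ref{lem:dd} gives $\|q_m\|_T\le K_m\|y\|$. By \eqref{eq:Gy}, $\|G_j^{-1}y\|^2\le\frac43K_l^2+K_l^2\|y\|^2$, which proves the first claim.

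Set $\Phi_m(\pi_k)=v_k^{(m)}$, so that $x_j=\Phi_0(q)$ and $r_j=\Phi_0(R)$. By the recurrence for $\pi_k$, the vector $E_m(\pi_k)$ is $\delta_k$ times the local error in $v_{k+1}^{(m)}$. The shifts and the entries of $T_j$ lie in $[0,1]$. Hence $\|E_m(\pi_k)\|\le4\eps\omega$ for $k+m<j$, and likewise $\|d_m\|\le2\eps\omega$. Expanding in the orthonormal basis gives $\|E_m(u)\|\le4\eps\omega\sqrt j\,\|u\|_T$ for $\deg u<j-m$. Apply \eqref{eq:master} with $C=4\eps\omega\sqrt j\,\|y\|$.
\end{proof}

For the coupled pipeline, let $\omega$ be the smallest number such that, for $k<j$ and $k+m\le j$,
\begin{equation}\label{eq:omega}
\|r_k^{(m)}\|\le\omega\sqrt{\nu_k},\qquad \|p_k^{(0)}\|\le\omega\sqrt{\kappa\mu_k},\qquad \|p_k^{(m)}\|\le\omega\sqrt{\mu_k}\quad(m\ge1).
\end{equation}
In exact arithmetic, with the spectrum of $A$ in $[a,1]$, the Ritz values satisfy \eqref{eq:H} and both growth factors equal one. Indeed $\|r_k\|^2=\nu_k$, $\|Ap_k\|^2\le(p_k,Ap_k)=\mu_k$, and $|t-\sigma_m|\le t\le1$ on $[a,1]$.

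\begin{theorem}\label{thm:cp}
Assume \eqref{eq:H}, let the vectors be computed by \eqref{eq:cp}, and let $X=\max_{k\le j}\|x_k\|$. Then
\[
\|f_j\|\le29\,\omega\sqrt{j\kappa}\,K_l\,\eps+jX\eps .
\]
If all shifts equal $a$, then $\|f_j\|\le158\,(l+1)\,\omega\sqrt j\,\kappa^{l+1/2}\eps+jX\eps$.
\end{theorem}

The term $jX\eps$ is also present in classic CG, and $X\le\kappa$ in exact arithmetic.

\begin{proof}
Set $\Phi_m(\varphi_k)=p_k^{(m)}$ for $k<j$ and $\Phi_m(\psi_j)=r_j^{(m)}$. With the convention $\xi_0^{(m)}=\xi_j^{(m)}=0$, we have $\Phi_m(\psi_k)=r_k^{(m)}+\xi_k^{(m)}$ for $k\le j$. From $t\varphi_k=(\psi_k-\psi_{k+1})/\alpha_k$ and \eqref{eq:cp} we obtain, on every level,
\[
E_m(\varphi_k)=\bigl(\xi_k^{(m)}-\xi_{k+1}^{(m)}-\rho_k^{(m)}\bigr)/\alpha_k .
\]
Let $\deg u<j-m$, and write $u=\sum c_k\varphi_k$ and $tu=\sum c_k'\psi_k$. Then
\begin{equation}\label{eq:Ecp}
E_m(u)=\sum_{k<j}c_k'\xi_k^{(m)}-\sum_{k<j}c_k\rho_k^{(m)}/\alpha_k .
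\end{equation}
By \eqref{eq:orth} and $\|\psi_j\|_T=0$, we have $\sum_{k<j}c_k'^2\nu_k=\|tu\|_T^2$ and $\sum_{k<j}c_k^2\mu_k=\|t^{1/2}u\|_T^2$.

Since $\gamma_k\le1$, \eqref{eq:T} shows that $\alpha_k\ge1$ and $\beta_k/\alpha_{k-1}\le1$. Hence $\sqrt{\nu_k}/\alpha_k\le\sqrt{\mu_k}$ and $\beta_k\sqrt{\mu_{k-1}}\le\sqrt{\nu_k}$. Also $\sigma_m\sqrt\kappa\le2$. For the indices that occur in \eqref{eq:Ecp}, the error model and \eqref{eq:omega} now give
\[
\|\rho_k^{(m)}\|/\alpha_k\le4\eps\omega\sqrt{\mu_k},\qquad \|\xi_k^{(m)}\|\le2\eps\omega\sqrt{\kappa\nu_k}.
\]
By the Cauchy--Schwarz inequality,
\[
\|E_m(u)\|\le\eps\omega\sqrt j\,\bigl(2\sqrt\kappa\,\|tu\|_T+4\|t^{1/2}u\|_T\bigr).
\]
Lemma~\ref{lem:dd} gives $\|tq_i\|_T\le K_i$ and $\|t^{1/2}q_i\|_T\le\sqrt\kappa K_i$. So \eqref{eq:master} applies with $C=6\eps\omega\sqrt{j\kappa}$, and its right side is at most $28\eps\omega\sqrt{j\kappa}K_l$.

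Finally $r_j=\Phi_0(R)$ and $x_j=\Phi_0(q)+\sum_{k<j}\chi_k$. Using $\sum_{k<j}\alpha_k^2\mu_k=\|t^{1/2}q\|_T^2\le\kappa$,
\[
\sum_{k<j}\|\chi_k\|\le jX\eps+\eps\omega\sqrt\kappa\sum_{k<j}\alpha_k\sqrt{\mu_k}\le jX\eps+\eps\omega\sqrt j\,\kappa .
\]
Since $K_l\ge\kappa$, the result follows.
\end{proof}

\subsection{Establishing lower bounds}

We now show that neither exponent can be lowered. The proof uses a standard device of information-based complexity: we construct two matrices that the method cannot tell apart.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge16$ and $\eps\kappa^l\le1$. For every exact pipeline of length $l$ there are a matrix $A$ with spectrum in $[a,1]$, a unit vector $b$, and a run with the following properties. All operations are exact, except for one product that has an error of norm at most $\eps\|z_i\|$. At iteration $j=l+2$ the recursive residual is zero, while
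\[
\|b-Ax_j\|=\|f_j\|\ge\frac{\kappa^{l+1/2}}{2\cdot48^l}\,\eps .
\]
For p($l$)-CG in either form, with shifts that depend only on $\kappa$ and $l$, the right side can be replaced by $\kappa^{l+1}\eps/(4\cdot48^l)$.
\end{theorem}

\begin{proof}
Let $T$ be tridiagonal of order $l+2$, with diagonal $\gamma_0,\dots,\gamma_{l+1}$, positive off-diagonal $\delta_0,\dots,\delta_l$, and spectrum in $[a,3/4]$. Run the method exactly on $T$ and $b=e_0$. It returns $x_{l+2}=T^{-1}e_0$ and $r_{l+2}=0$. Let $z=z_{l+1}$ be the input of the last product it uses, and suppose that
\begin{equation}\label{eq:Delta}
0<\Delta\le1/4,\qquad \Delta\,|e_{l+1}^Tz|\le\eps\|z\| .
\end{equation}

The matrix $A=T+\Delta e_{l+1}e_{l+1}^T$ has its spectrum in $[a,1]$. The inputs $z_0,\dots,z_l$ have last component zero, so $Az_i=Tz_i$ for $i\le l$. By \eqref{eq:Delta}, $Tz$ is an admissible rounded value of $Az$. So there is a run on $A$ in which the method sees the same data and returns the same vectors. In this run
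\begin{equation}\label{eq:res}
\|b-Ax_{l+2}\|=\Delta\,|e_{l+1}^TT^{-1}e_0|=\Delta\,\delta_0\cdots\delta_l/\det T .
\end{equation}
It remains to choose $T$. We use Chebyshev's theorem that a monic polynomial of degree $l$ reaches modulus at least $2(L/4)^l$ on any interval of length $L$.

\emph{General pipelines.} For $g\in[1/4,1/2]$ take
\[
\gamma_0=2a,\quad\gamma_1=g,\quad\delta_0=\delta_1=\sqrt a/4,\qquad \gamma_k=3a,\quad\delta_k=a\quad(k\ge2).
\]
Then $T-aI$ is the sum of a nonnegative diagonal matrix and the positive semidefinite blocks
\[
\begin{pmatrix}a&\sqrt a/4\\ \sqrt a/4&1/16\end{pmatrix},\qquad
\begin{pmatrix}1/16&\sqrt a/4\\ \sqrt a/4&a\end{pmatrix},\qquad
\begin{pmatrix}a&a\\a&a\end{pmatrix},
\]
placed at the index pairs $(0,1)$, $(1,2)$ and $(k,k+1)$, $k\ge2$. The row sums of $T$ are at most $5/8$. So the spectrum is as required. Hadamard's inequality gives $\det T\le a(3a)^l$, and hence $\delta_0\cdots\delta_l/\det T\ge\kappa/(16\cdot3^l)$.

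By Definition~\ref{def:pipe}(i), $z=\phi(T)e_0$ for a polynomial $\phi$ of degree at most $l+1$ that is determined by the dot products among $b$ and $w_0$. These involve only $\gamma_0$ and $\delta_0$, so $\phi$ does not depend on $g$. If $\deg\phi\le l$, then $e_{l+1}^Tz=0$ and the second condition in \eqref{eq:Delta} is automatic. Otherwise scale $\phi$ to be monic. Then
\[
e_{l+1}^Tz=\delta_0\cdots\delta_l=\delta_0a^{l-1/2}/4 .
\]
The component $e_1^Tz$ is a polynomial in $g$ of degree $l$ with leading coefficient $\delta_0$. For some $g$ we therefore have $\|z\|\ge2\cdot16^{-l}\delta_0$. In both cases \eqref{eq:Delta} holds with $\Delta=8\cdot16^{-l}\kappa^{l-1/2}\eps\le1/8$. Now \eqref{eq:res} gives the first bound.

\emph{Fixed shifts.} For $g\in[1/8,1/4]$ take
\[
\gamma_0=g+a,\quad\gamma_1=g+2a,\quad\delta_0=g,\qquad \gamma_k=3a\quad(k\ge2),\qquad\delta_k=a\quad(k\ge1).
\]
Now $T-aI$ is the sum of a nonnegative diagonal matrix and $2\times2$ blocks with four equal positive entries. The row sums of $T$ are at most $11/16$. The leading $2\times2$ minor of $T$ is $3ag+2a^2\le4ag$. Fischer's inequality gives $\det T\le4ag(3a)^l$, and hence $\delta_0\cdots\delta_l/\det T\ge\kappa/(4\cdot3^l)$.

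Here $z=P_l(T)e_1$, so $e_{l+1}^Tz=a^l$. The component $e_1^Tz$ is a polynomial in $g$ of degree $l$ with leading coefficient $2^{l-1}$. For some $g$ we therefore have $\|z\|\ge16^{-l}$. Thus \eqref{eq:Delta} holds with $\Delta=(\kappa/16)^l\eps\le1/16$, and \eqref{eq:res} gives the second bound.
\end{proof}

Appending a decoupled block $\operatorname{diag}(a,1)$ to $A$, and two zeros to $b$, makes the extreme eigenvalues exactly $a$ and $1$. Knowing them therefore does not help the method.

\subsection{Interpreting the bounds}

In the runs just constructed, all quantities that enter Theorems~\ref{thm:pl} and~\ref{thm:cp} are those of an exact run on $T$. With shifts equal to $a$ they satisfy \eqref{eq:H}, $\omega=1$ and $X\le\kappa$. (The value $\delta_{j-1}=0$ is harmless, since $\delta_{j-1}$ only normalizes $v_j$.) So the exponents are sharp under the hypotheses of the upper bounds. The coupled pipeline has the smallest possible exponent, and it gains a factor $\sqrt\kappa$ over p($l$)-CG with any fixed shifts. Theorem~\ref{thm:lower} also shows that, in the normwise model, the recurrences of \cite{CCV19} do not match classic CG in the worst case.

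\begin{remark}[Influence of the shifts]
The interval $(0,2a)$ in \eqref{eq:H} cannot be widened. If $\sigma_i\notin[0,2a]$, then $|1-\sigma_i/\theta|\ge c>1$ for all $\theta$ in some interval $[a,a']\subset[a,1]$. For Toeplitz matrices $T_j$ with spectrum in that interval, $|q(\sigma_i)|\ge(c^j-1)/|\sigma_i|$. By \eqref{eq:newton}, $q(\sigma_i)$ is a fixed combination of the first $l$ entries of $G_j^{-1}y$. Hence $\|G_j^{-1}y\|$ is unbounded in $j$. This applies to the Chebyshev shifts on $[a,1]$ when $\kappa>3$.

Chebyshev shifts can still be much better on a given problem. For them $\max_{[a,1]}|P_l|\le|P_l'(\sigma_i)|/(2l)$, and $q_l(\theta)=\sum_iq[\sigma_i,\theta]/P_l'(\sigma_i)$. It follows that
\[
|q_l(\theta)|\max_{[a,1]}|P_l|\le\tfrac12\max_{[a,1]}|q'|,\qquad \theta\in[a,1].
\]
So the bound on the leading term $E_l(q_l)$ of \eqref{eq:id} does not grow with $l$ as long as $q'$ is moderate on the whole interval.
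\end{remark}

\section{A countermeasure with few additional products}\label{sec:counter}

By Theorem~\ref{thm:lower}, the factor $\kappa^{l+1/2}$ can be avoided only by leaving Definition~\ref{def:pipe}. We keep the CG iterates and the overlap, and we allow additional products. The countermeasure of \cite[\S5]{Co} uses $j$ of them, and $j$ can be of order $\sqrt\kappa\log(1/\tau)$ at tolerance $\tau$.

\subsection{The refresh rule}

Use \eqref{eq:cp} with all shifts zero, fix $M\ge1$, and define
\[
W(s,k)=\Bigl(\sum_{i=s}^k\frac1{\nu_i}\Bigr)\Bigl(\sum_{i=s}^k\alpha_i\nu_i\Bigr).
\]
The iterations are grouped into \emph{cycles}. A cycle that begins at index $s$ proceeds as follows.
\begin{enumerate}
\item Recompute $r_s^{(m+1)}=Ar_s^{(m)}$ and $p_s^{(m+1)}=Ap_s^{(m)}$ for $m=0,\dots,l-1$. For $s=0$ this is the usual start-up.
\item Perform the steps $k=s,s+1,\dots$ of \eqref{eq:cp} as long as $W(s,k)\le M$. We call these steps \emph{regular}.
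\item Perform the first step with $W(s,k)>M$ in the same way, but use an explicit product in $r_{k+1}^{(0)}=r_k^{(0)}-\alpha_kAp_k^{(0)}$. This \emph{closes} the cycle, and the next one begins at $k+1$.
\end{enumerate}
Each closed cycle costs $2l+1$ additional products. In exact arithmetic no vector changes, so the method is still CG. No reduction is added or awaited earlier, and the rule does not need $\kappa$. We treat the test as exact; it involves only sums and products of positive scalars.

Automated residual replacement for p-CG \cite{CYAGV} also recomputes auxiliary vectors. Our rule differs in that it never overwrites $r_k^{(0)}$ or $p_k^{(0)}$, and its test uses only the CG coefficients. The gap recurrences below extend those of \cite{CRSTT,CYAGV} to $l$ levels.

\subsection{The gap}

\begin{theorem}\label{thm:refresh}
Let $F=\sum_{d=1}^lM^d/(d!)^2$ and suppose that $48\,l\,jF\eps\le1$. Let the computed coefficients satisfy $\alpha_k\ge1$ and $\beta_k>0$, and be arbitrary otherwise. Then the refreshed method satisfies
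\[
\max_{k\le j}\|f_k\|\le48\,jF\eps\,(1+3X),\qquad X=\max_{k\le j}\|x_k\| .
\]
\end{theorem}

The bound contains neither $\kappa$ nor a growth factor. The condition $\alpha_k\ge1$ holds in exact CG because $\|A\|\le1$, so it can be enforced without changing the exact iterates.

\begin{proof}
The hypothesis implies $\eps\le1/4$. Let $f_*=\max_{k\le j}\|f_k\|$ and $N_0=1+3X+f_*$. For $k<j$ we have $\|r_k^{(0)}\|\le N_0$. From $\alpha_kp_k^{(0)}=x_{k+1}-x_k-\chi_k$ and $\|\chi_k\|\le\eps(X+\alpha_k\|p_k^{(0)}\|)$ we get
\[
\alpha_k\|p_k^{(0)}\|\le3X\le N_0,\qquad \|\chi_k\|\le2\eps N_0 .
\]

\emph{Local errors.} Fix a cycle that begins at $s$. Let $I$ be the set of its regular steps with index below $j$, and assume $I$ is not empty. Let $N$ be the largest of the numbers $\|r_k^{(m)}\|$ and $\alpha_k\|p_k^{(m)}\|$ for $k\in I$, $0\le m\le l$. Then $\|\rho_k^{(m)}\|\le2\eps N$ for $k\in I$. For $k\in I$ with $k>s$, the relation $\beta_kp_{k-1}^{(m)}=p_k^{(m)}-r_k^{(m)}-\xi_k^{(m)}$ gives $\|\xi_k^{(m)}\|\le\eps(3N+\|\xi_k^{(m)}\|)$. So $\|\xi_k^{(m)}\|\le4\eps N$.

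\emph{Propagation within the cycle.} For $m<l$ define
\[
h_k^{(m)}=Ar_k^{(m)}-r_k^{(m+1)},\qquad g_k^{(m)}=Ap_k^{(m)}-p_k^{(m+1)},
\]
and put $g_k^{(l)}=0$. At $k=s$ these vectors have norm at most $\eps N$. For later $k\in I$, \eqref{eq:cp} gives
\begin{align*}
h_k^{(m)}&=h_{k-1}^{(m)}-\alpha_{k-1}g_{k-1}^{(m+1)}+A\rho_{k-1}^{(m)}-\rho_{k-1}^{(m+1)},\\
g_k^{(m)}&=h_k^{(m)}+\beta_kg_{k-1}^{(m)}+A\xi_k^{(m)}-\xi_k^{(m+1)} .
\end{align*}
Let $S_k^{(m)}=\sum_{i=s}^k\alpha_i\|g_i^{(m)}\|$ and $D=9|I|\eps N$. The local terms in the two recurrences have norms at most $4\eps N$ and $8\eps N$, and $9+4(k-s)\le9|I|$. Therefore
\[
\|h_k^{(m)}\|\le D+S_{k-1}^{(m+1)},\qquad
\|g_k^{(m)}\|\le\sum_{i=s}^k\frac{\nu_k}{\nu_i}\bigl(D+S_{i-1}^{(m+1)}\bigr).
\]
Downward induction on $m$, starting from $S_k^{(l)}=0$, yields
\[
S_k^{(m)}\le D\sum_{d=1}^{l-m}\ \sum_{s\le i_1\le k_1<i_2\le k_2<\dots<i_d\le k_d\le k}\ \prod_{c=1}^d\frac{\alpha_{k_c}\nu_{k_c}}{\nu_{i_c}} .
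\]
Both index sequences $(i_c)$ and $(k_c)$ are strictly increasing. An elementary symmetric function of degree $d$ in positive numbers is at most the $d$th power of their sum divided by $d!$. So the inner sum is at most $W(s,k)^d/(d!)^2$. Since $W(s,k)\le M$ and $F\ge1$, we obtain
\begin{equation}\label{eq:S}
S_k^{(m)}\le DF,\qquad\|h_k^{(m)}\|\le2DF\qquad(k\in I).
\end{equation}

\emph{Size of the auxiliary vectors.} The definitions of $h$ and $g$, together with \eqref{eq:S} and $\|A\|\le1$, give
\[
\|r_k^{(m)}\|\le\|r_k^{(0)}\|+2lDF,\qquad \alpha_k\|p_k^{(m)}\|\le\alpha_k\|p_k^{(0)}\|+lDF .
\]
Thus $N\le N_0+18\,l\,jF\eps N$, which implies $N\le2N_0$.

\emph{Summation.} In a regular step,
\[
f_{k+1}=f_k-\alpha_kg_k^{(0)}-A\chi_k-\rho_k^{(0)} .
\]
In a closing step the term with $g_k^{(0)}$ is absent. In both cases $\|\rho_k^{(0)}\|\le4\eps N_0$. By \eqref{eq:S}, the terms $\alpha_kg_k^{(0)}$ of one cycle contribute at most $18|I|F\eps N_0$. Since $f_0=0$ and the sets $I$ are disjoint,
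\[
f_*\le(18F+6)\,j\eps N_0\le24\,jF\eps\,(1+3X+f_*).
\]
The claim follows from $24jF\eps\le1/2$.
\end{proof}

\subsection{The number of refreshes}

Cycles cannot close often, because a lower bound on the Ritz values couples the two sums in $W$. Put
\[
H_k=\sum_{i=0}^k\frac1{\nu_i},\qquad Y_k=\sum_{i=k}^{j-1}\alpha_i\nu_i .
\]
The next lemma is known. It is the error bound of Meurant and Tich\'y \cite{MT} applied to $T_j$, and it has the form of the necessary condition in the weighted Hardy inequality \cite{Mu}. We include the short proof.

\begin{lemma}\label{lem:hardy}
If the computed Ritz values are at least $a$, then $H_kY_k\le\kappa$ for all $k<j$.
\end{lemma}

\begin{proof}
Let $u=\sum_{i\le k}\psi_i/\nu_i$. The recurrence for $\varphi_i$ gives $\varphi_i=\nu_i\sum_{c\le i}\psi_c/\nu_c$. By \eqref{eq:orth}, $\|u\|_T^2=H_k$ and $\langle u,\varphi_i\rangle=\nu_iH_k$ for $k\le i<j$. The functions $\varphi_i/\sqrt{\mu_i}$ are orthonormal for $\langle t\,\cdot,\cdot\rangle$. Bessel's inequality for $u/t$ in that inner product gives
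\[
H_k^2Y_k=\sum_{i=k}^{j-1}\langle u,\varphi_i\rangle^2/\mu_i\le\langle u/t,u\rangle\le\kappa H_k .\qedhere
\]
\end{proof}

In exact arithmetic $\sqrt{\nu_k}=\|r_k\|$, so the iteration is stopped at tolerance $\tau$ once $\nu_k<\tau^2$.

\begin{theorem}\label{thm:count}
Suppose that the computed Ritz values at iteration $j$ are at least $a$, and that $\nu_k\ge\tau^2$ for all $k<j$, where $0<\tau\le1$. Then at most
\[
\bigl(1+\sqrt{2\kappa/M}\bigr)\log_2(2j/\tau^2)
\]
cycles are closed in the steps $0,\dots,j-1$.
\end{theorem}

\begin{proof}
The sequence $H_k$ increases from $H_0=1$ to $H_{j-1}\le j/\tau^2$. Put index $k$ in class $c$ if $2^c\le H_k<2^{c+1}$. There are $L\le\log_2(2j/\tau^2)$ classes, each an interval of indices. Cycles are disjoint intervals, so fewer than $L$ of them meet more than one class.

Suppose that $n_c$ closed cycles lie inside class $c$. Over all their indices, the sum of $1/\nu_i$ is less than $2^{c+1}$. The sum of $\alpha_i\nu_i$ is at most $\kappa2^{-c}$, by Lemma~\ref{lem:hardy} at the first index of the class. Each closed cycle has $W>M$. The Cauchy--Schwarz inequality now gives
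\[
n_c\sqrt M\le\sum_{\text{cycles}}\sqrt W\le\sqrt{2^{c+1}\cdot\kappa2^{-c}}=\sqrt{2\kappa}.
\]
Summing over the classes proves the claim.
\end{proof}

\begin{corollary}\label{cor:eta}
Let $0<\eta\le1$ and $M=(l/\eta)^2$. Under the hypotheses of Theorems~\ref{thm:refresh} and~\ref{thm:count},
\[
\|f_j\|\le48\,(\mathrm e/\eta)^{2l}\,j\eps\,(1+3X),
\]
and the method uses at most $(2l+1+5\eta\sqrt\kappa)\log_2(2j/\tau^2)$ additional products.
\end{corollary}

\begin{proof}
We have $F\le\eta^{-2l}(\sum_dl^d/d!)^2\le(\mathrm e/\eta)^{2l}$. Multiply the count in Theorem~\ref{thm:count} by $2l+1$ and use $\sqrt2\,(2l+1)/l\le5$.
\end{proof}

\begin{remark}
Up to the logarithm of $j$, the overhead is a fraction $O(\eta+l/\sqrt\kappa)$ of the worst-case iteration count $\sqrt\kappa\log(1/\tau)$. It need not be a small fraction of the actual count. If CG converges much faster than its worst case, cycles may be short, and the second product of \cite{Co} may be cheaper. The constants have not been optimized.
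\end{remark}

\section{Conclusions}\label{sec:concl}

The residual gap of a deep pipeline is an explicit combination of local errors, weighted by divided differences of the CG polynomial at the shifts. This replaces the estimate of $G_j^{-1}$ in \cite{Co} by a bound on $G_j^{-1}y$ that is independent of the iteration index for shifts in $(0,2/\kappa)$. Under the hypotheses of Section~\ref{sec:bounds}, the worst-case gap with one product per iteration scales as $\eps\kappa^{l+1}$ for p($l$)-CG with the best fixed shifts. It scales as $\eps\kappa^{l+1/2}$ for the coupled pipeline, and no exact pipeline has a smaller exponent. The refresh rule of Section~\ref{sec:counter} makes the amplification independent of $\kappa$ with a provably limited number of additional products.

Several questions remain. The upper and lower bounds differ by the factor $\sqrt j$ and by a factor exponential in $l$. We have no lower bound on the number of additional products that a general method needs. Finally, a bound on the gap does not show that the recursive residual reaches that level, which would require an analysis of the computed coefficients.

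\end{document}
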